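# Iterative Learning in Friedberg Numberings: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

An iterative learner forms each conjecture from its previous conjecture and one new datum. If its hypothesis space is a Friedberg numbering, then every computably enumerable set has exactly one name, so the learner cannot store data by choosing among synonyms. Jain, Moelius & Zilles proved that such a learner exists for every class having a numbering that is both uniformly decidable and computably finitely thick. We give a short proof of their theorem, at full strength.

The learner conjectures the closure of the data, that is, the intersection of the candidate languages containing the data. The point of the proof is that every set that is *not* closed shows this on a finite initial segment of its characteristic function. The non-closed sets therefore fall into disjoint cylinders, each of which can be filled with a copy of an arbitrary Friedberg numbering. The same argument covers bounded unions of pattern languages and polynomial ideals, which are not finitely thick.

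## 1. Introduction

In Wiehagen's model of iterative learning [Wie76], a learner reads the elements of an unknown language one at a time, and must eventually settle on a correct hypothesis. Unlike a learner in the sense of Gold [Gol67], it retains nothing between steps except its latest hypothesis. If a language has many hypotheses, then the choice among them can serve as extra memory. A *Friedberg numbering*, which lists every computably enumerable (ce) set exactly once, offers no such choice.

Jain & Stephan [JS08] studied these numberings as hypothesis spaces, and found that not even the class of finite sets can be learned iteratively in one [JS08, Remark 25]. In the positive direction, Jain, Moelius & Zilles [JMZ13, Theorem 6] proved that a class can be so learned whenever it has a numbering that is both uniformly decidable and computably finitely thick. Their theorem applies to Angluin's pattern languages [Ang80]. It strengthens a result of Lange & Zeugmann [LZ96, Theorem 12], in which the hypothesis space is unrestricted.

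This note reproves the theorem (Theorem 4 below). The plan is to divide the ce sets into two kinds.

- The *closed* sets are those that the learner may conjecture. Each is the closure of a finite set, and equality of such closures is decidable. So they can be listed without repetition.

- Every other set $S$ has a least $n$ such that the closure of the part of $S$ below $n$ contains a new element below $n$. This condition puts no constraint on $S$ from $n$ onward. So any Friedberg numbering can supply the remainder of $S$.

Several ingredients come from earlier work. Conjecturing the intersection of all consistent languages is the familiar closure algorithm (see, e.g., [HSW90]), and is also the strategy used in [JMZ13]. The role of finitely generated closed sets in learning from positive data was studied by Stephan & Ventsov [SV01] and by de Brecht, Kobayashi, Tokunaga & Yamamoto [dBKTY07]. Most importantly, the device of attaching a shifted Friedberg numbering to a minimal failing prefix is taken from [JMZ13, Figure 3, cond. (b)].

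The proof in [JMZ13], which is the journal version of [MZ10], is the simplest earlier proof known to us. It consists of a renumbering lemma, a construction with four conditions, and six claims, one of which has seven cases. Two changes remove most of this.

- *We test a set at every position.* The notion of an *exemplary* set in [JMZ13] amounts to testing $S$ only at those $n$ with $n-1\in S$. Finite initial segments of intersections pass all such tests without being closed. They need a listing clause of their own, and the clauses must then be checked against one another for collisions. With a test at every $n$, the sets that pass are exactly the closed sets. Two clauses suffice, and they cannot collide.

- *We name a closed set by a finite generating set.* In [JMZ13], it is named by the set of all indices consistent with the data, and the class is first renumbered to make that set finite. We need no renumbering, and no separate treatment of finite classes.

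The only outside result in our proof is the existence of a Friedberg numbering, which [JMZ13] also assumes, and which is part of the theorem's conclusion. That result does not by itself give a suitable hypothesis space: in some Friedberg numberings, every learnable class has only finitely many infinite members [JS08].

Section 2 fixes notation. Section 3 contains the whole proof. Section 4, which is not needed for Theorem 4, applies the argument beyond finite thickness.

## 2. Preliminaries

We follow [Rog67] for computability theory, and [JMZ13] for most notation. Let $\mathbb{N}=\{0,1,2,\ldots\}$. For $S\subseteq\mathbb{N}$ and $n\in\mathbb{N}$, write

$$S{\restriction}n=\{x\in S\mid x<n\},\qquad S+n=\{x+n\mid x\in S\}.$$

The intersection of an empty family of sets is $\mathbb{N}$. Let $(D_j)_{j\in\mathbb{N}}$ be the canonical listing of the finite sets. Algorithms receive finite sets by their canonical indices.

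A sequence of sets $(X_j)_{j\in\mathbb{N}}$ is an *effective numbering* of the class $\{X_j\mid j\in\mathbb{N}\}$ if the relation $x\in X_j$ is ce. It is a *Friedberg numbering* if, in addition, each ce set equals $X_j$ for exactly one $j$.

**Theorem 1 (Friedberg [Fri58]).** A Friedberg numbering exists.

A *closure operator* is a map $\mathrm{cl}$ from subsets of $\mathbb{N}$ to subsets of $\mathbb{N}$ such that, for all $S$ and $T$,

$$S\subseteq \mathrm{cl}(T)\iff \mathrm{cl}(S)\subseteq \mathrm{cl}(T).\tag{1}$$

Equivalently, $\mathrm{cl}$ is monotone and idempotent, and $S\subseteq\mathrm{cl}(S)$ for all $S$. A set $S$ is *closed* if $\mathrm{cl}(S)=S$.

A *text* is an infinite sequence $t$ over $\mathbb{N}\cup\{\#\}$, where $\#$ marks a pause. Its first $i$ terms form the sequence $t[i]$. The set of numbers occurring in a sequence $\sigma$ is $\mathrm{content}(\sigma)$, and $t$ is a text *for* $\mathrm{content}(t)$. Given a partial computable $M:\mathbb{N}\times(\mathbb{N}\cup\{\#\})\to\mathbb{N}$ and $p\in\mathbb{N}$, let $M_p^*$ take the value $p$ on the empty sequence, and let $M_p^*(\sigma\cdot x)=M(M_p^*(\sigma),x)$.

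**Definition 2 ([Wie76, JS08]).** A class $\mathcal{L}$ belongs to **FrIt** if there are such $M$ and $p$, and a Friedberg numbering $(Z_\ell)_{\ell\in\mathbb{N}}$, with the following property. For each $L\in\mathcal{L}$ and each text $t$ for $L$, there is an $\ell$ such that $Z_\ell=L$ and $M_p^*(t[i])=\ell$ for all sufficiently large $i$.

## 3. Uniformly Decidable, Computably Finitely Thick Classes

In this section, we state and prove the theorem of Jain, Moelius & Zilles. Its two hypotheses are as follows.

**Definition 3 ([LZ96, JMZ13]).** An effective numbering $(X_j)_{j\in\mathbb{N}}$ is:

(a) *uniformly decidable* if the relation $x\in X_j$ is decidable;

(b) *computably finitely thick* if some computable $f$ satisfies, for every $x$,

$$\{X_j\mid j\in D_{f(x)}\}=\{X_j\mid x\in X_j\}.$$

The equation in (b) is between classes of languages. The set $D_{f(x)}$ is not required to contain every index of a language containing $x$.

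**Theorem 4 (Jain, Moelius & Zilles [JMZ13, Theorem 6]).** Let $\mathcal{L}$ have an effective numbering that is both uniformly decidable and computably finitely thick. Then $\mathcal{L}\in\mathbf{FrIt}$.

**Proof.** Let $(X_j)_{j\in\mathbb{N}}$ be such a numbering, with $f$ as in Definition 3(b). For $S\subseteq\mathbb{N}$, put

$$\mathrm{cl}(S)=\bigcap\{L\in\mathcal{L}\cup\{\emptyset\}\mid S\subseteq L\}.$$

This is a closure operator, and every member of $\mathcal{L}$ is closed.

**Claim 4.1.**

(a) The relation $y\in\mathrm{cl}(A)$, for finite $A$, is decidable.

(b) Every set $S$ has a finite subset $A$ with $\mathrm{cl}(A)=\mathrm{cl}(S)$.

*Proof of Claim.* Since $\mathrm{cl}(\emptyset)=\emptyset$, we need only consider non-empty sets. If $x\in S$, then

$$\mathrm{cl}(S)=\bigcap\{X_j\mid j\in D_{f(x)}\ \wedge\ S\subseteq X_j\}.\tag{2}$$

For finite $S$, the finitely many indices on the right can be computed, which gives (a). For (b), let $A$ consist of $x$ and one element of $S-X_j$ for each $j\in D_{f(x)}$ with $S\not\subseteq X_j$. The right side of (2) is then the same for $A$ as for $S$. □ (**Claim 4.1**)

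Say that $n$ *exposes* $S$ if $\mathrm{cl}(S{\restriction}n)$ contains a number below $n$ that is not in $S$. This depends only on $n$ and $S{\restriction}n$, and is decidable from them by Claim 4.1(a).

**Claim 4.2.** A set $S$ is closed if and only if no $n$ exposes it.

*Proof of Claim.* If $S$ is closed, then $\mathrm{cl}(S{\restriction}n)\subseteq S$ for every $n$. Otherwise, take $y\in\mathrm{cl}(S)-S$, and take $A$ as in Claim 4.1(b). If $n$ exceeds $y$ and every element of $A$, then $y\in\mathrm{cl}(A)\subseteq\mathrm{cl}(S{\restriction}n)$, so $n$ exposes $S$. □ (**Claim 4.2**)

Fix a Friedberg numbering $(Y_k)_{k\in\mathbb{N}}$. We use two kinds of *names*.

> (i) A number $j$ is a name if no $i<j$ satisfies $\mathrm{cl}(D_i)=\mathrm{cl}(D_j)$. It names $\mathrm{cl}(D_j)$.
>
> (ii) A triple $(n,A,k)$ is a name if $A\subseteq\{0,\ldots,n-1\}$ and $n$ is the least number exposing $A$. It names $A\cup(Y_k+n)$.

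**Claim 4.3.** Every ce set $S$ has exactly one name.

*Proof of Claim.* By Claim 4.1(b), $S$ has exactly one name of kind (i) if it is closed. Otherwise it has none of that kind.

The sets $S$ and $S{\restriction}n$ are exposed by the same numbers $m\le n$. Hence $(n,A,k)$ is a name of $S$ if and only if

$$n\text{ is the least number exposing }S,\qquad A=S{\restriction}n,\qquad Y_k=\{y\mid y+n\in S\}.$$

By Claim 4.2, no triple meets these conditions if $S$ is closed. If $S$ is not closed, then they determine exactly one $n$, then exactly one $A$, and then exactly one $k$, since $\{y\mid y+n\in S\}$ is ce. □ (**Claim 4.3**)

The set of names is decidable. For kind (ii), this holds because exposure is decidable. For kind (i), it follows from Claim 4.1(a), since, by (1),

$$\mathrm{cl}(A)=\mathrm{cl}(B)\iff A\subseteq\mathrm{cl}(B)\ \wedge\ B\subseteq\mathrm{cl}(A).\tag{3}$$

By Claim 4.3, there are infinitely many names. List them computably without repetition, and let $Z_\ell$ be the set having the $\ell$th name. Each named set can be enumerated uniformly from its name. Thus, by Claim 4.3, $(Z_\ell)_{\ell\in\mathbb{N}}$ is a Friedberg numbering.

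It remains to give the learner. For finite $A$, let $h(A)$ be the index $\ell$ with $Z_\ell=\mathrm{cl}(A)$. To compute it, find the least $j$ with $\mathrm{cl}(D_j)=\mathrm{cl}(A)$, and locate $j$ in the list of names. Put $p=h(\emptyset)$ and

$$M(\ell,x)=\begin{cases}h(D_j\cup\{x\}), & \text{if } x\neq\#\text{ and the }\ell\text{th name is a number }j;\\ \ell, & \text{otherwise.}\end{cases}$$

By (3) and monotonicity, $\mathrm{cl}(A)=\mathrm{cl}(B)$ implies $\mathrm{cl}(A\cup\{x\})=\mathrm{cl}(B\cup\{x\})$. Induction on the length of $\sigma$ therefore gives

$$M_p^*(\sigma)=h(\mathrm{content}(\sigma)).\tag{4}$$

Now let $t$ be a text for a closed set $L$. By Claim 4.1(b), $L=\mathrm{cl}(A)$ for some finite $A\subseteq L$. For all sufficiently large $i$, we have $A\subseteq\mathrm{content}(t[i])\subseteq L$, and so $\mathrm{cl}(\mathrm{content}(t[i]))=L$. By (4), $M_p^*(t[i])$ is then the unique index of $L$. The learner thus identifies every closed set, including every member of $\mathcal{L}$. □ (**Theorem 4**)

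**Example 5.** Let $\mathcal{L}=\{\mathbb{N}+e\mid e\in\mathbb{N}\}$. The closed sets are $\emptyset$ and the members of $\mathcal{L}$. These are the sets whose characteristic sequences do not contain $10$. The characteristic sequence of any other set begins with exactly one string of the form $0^a1^b0$ with $b\ge1$. A name of kind (ii) records that string, together with the $Y$-index of what follows it.

## 4. Beyond Finite Thickness

In this section, we record what else the argument gives. The hypotheses of Theorem 4 were used only to obtain Claim 4.1.

**Theorem 6.** If a closure operator satisfies (a) and (b) of Claim 4.1, then its class of closed sets is in **FrIt**.

**Proof.** The part of the proof of Theorem 4 that follows Claim 4.1 applies verbatim. □ (**Theorem 6**)

For a class $\mathcal{L}$, let $\mathcal{L}^r$ consist of the unions of at most $r$ members of $\mathcal{L}$. In particular, $\mathcal{L}^0=\{\emptyset\}$.

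**Corollary 7.** If $\mathcal{L}$ is as in Theorem 4, then $\mathcal{L}^r\in\mathbf{FrIt}$ for every $r$.

**Proof.** Let $(X_j)_{j\in\mathbb{N}}$ and $f$ be as before, and let $\mathrm{cl}_r(S)=\bigcap\{U\in\mathcal{L}^r\mid S\subseteq U\}$. Every member of $\mathcal{L}^r$ is closed under this closure operator. By Theorem 6, it suffices to verify (a) and (b) of Claim 4.1 for $\mathrm{cl}_r$. We do so by induction on $r$.

Since $\mathrm{cl}_r(\emptyset)=\emptyset$, only non-empty sets $S$ need attention. For these, $\mathrm{cl}_0(S)=\mathbb{N}$, which settles $r=0$. For the inductive step, let $x\in S$. The members of $\mathcal{L}^{r+1}$ containing $S$ are exactly the sets $X_j\cup V$ with $j\in D_{f(x)}$, $V\in\mathcal{L}^r$, and $S-X_j\subseteq V$. Hence

$$\mathrm{cl}_{r+1}(S)=\bigcap_{j\in D_{f(x)}}\bigl(X_j\cup\mathrm{cl}_r(S-X_j)\bigr).\tag{5}$$

This gives (a). For (b), choose, for each $j\in D_{f(x)}$, a finite $A_j\subseteq S-X_j$ with $\mathrm{cl}_r(A_j)=\mathrm{cl}_r(S-X_j)$. Let $A=\{x\}\cup\bigcup_j A_j$. Then $A_j\subseteq A-X_j\subseteq S-X_j$, so $\mathrm{cl}_r(A-X_j)=\mathrm{cl}_r(S-X_j)$. By (5), $\mathrm{cl}_{r+1}(A)=\mathrm{cl}_{r+1}(S)$. □ (**Corollary 7**)

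**Example 8.** Strings and polynomials are identified here with numbers by computable bijections.

(a) The pattern languages over a finite alphabet satisfy the hypotheses of Theorem 4. Indeed, membership is decidable, and a pattern generating a string $w$ has length at most $|w|$, which leaves finitely many candidates up to renaming of variables. So, for each $r$, the unions of at most $r$ pattern languages form a class in **FrIt**. For $r\ge2$, this class is not finitely thick. Its iterative learnability, with an unrestricted hypothesis space, is due to Case, Jain, Lange & Zeugmann [CJLZ99].

(b) For $S\subseteq\mathbb{Q}[z_1,\ldots,z_m]$, where $m\ge1$, let $\mathrm{cl}(S)$ be the ideal generated by $S$. Membership in an ideal given by finitely many generators is decidable, and every ideal is finitely generated [CLO07, Chapter 2]. Each of finitely many generators of $\mathrm{cl}(S)$ is a combination of finitely many elements of $S$, so a finite subset of $S$ generates $\mathrm{cl}(S)$. By Theorem 6, the class of all ideals is in **FrIt**, although the zero polynomial lies in infinitely many of its members.

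**Remark 9.** In Theorem 6, it would not suffice to require Claim 4.1(b) only of the languages to be learned. The identity operator satisfies (a), and satisfies (b) for all finite $S$, yet the class of finite sets is not in **FrIt** [JS08, Remark 25]. Our proof applies (b) to sets outside the target class in Claims 4.2 and 4.3.

## 5. Conclusion

The Friedberg numbering required by Theorem 4 has two parts: the closed sets, named by finite generating sets, and the remaining ce sets, named by their first exposed prefix and a Friedberg index for the rest. Finite thickness serves only to make closures decidable and finitely generated. The resulting learner is total, and by (4) its hypothesis depends only on the closure of the data seen so far.
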